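\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\VCdim}{\mathrm{VCdim}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\errmis}{\mathrm{err}_{\mathrm{mis}}}
\newcommand{\errabs}{\mathrm{err}_{\mathrm{abs}}}

\title{Abstention under Adaptive Injections:\\ No Combinatorial Dimension Characterizes Learnability}
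\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial injection model of \citet{ghms}, an adaptive adversary inserts correctly labeled examples into an i.i.d.\ stream from an unknown distribution. The learner pays for every mistake and for every abstention on an i.i.d.\ round. \citet{eg} posed, as a central open problem, the search for a combinatorial parameter that characterizes learnability in this model, as the VC and Littlestone dimensions do in the classical ones.

We prove that there is no such parameter, in the standard sense of a dimension with finite character. The reason is a gap between local and global behavior. For every $n$ we construct a class on which no learner beats the error $T/2$ of coin flipping, although each of its restrictions to $n$ points is learnable with error $O(\sqrt{T\log T})$, with a constant independent of $n$. This local rate is optimal up to a factor $\sqrt{\log T}$. These results hold on countable domains. On an uncountable domain, we give a class that no measurable learner can learn and that has exactly the same finite restrictions as a learnable class. We also give a learnable class on which every learner that consults the class only through its projection onto the observed points has error at least $T/2$.
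\end{abstract}

\section{Introduction}

Each of the two classical models of sequential prediction comes with a pattern that explains every failure of learning. With i.i.d.\ instances, a class is unlearnable exactly when it shatters arbitrarily large sets \citep{vc}. With adversarial instances, it is unlearnable exactly when it shatters arbitrarily deep trees \citep{littlestone}. Both obstructions are \emph{local}: in any unlearnable class, a linear lower bound at horizon $T$ can be read off a set of points whose size depends on $T$ alone.

We ask whether the same holds in the \emph{adversarial injection} model of \citet{ghms}, which lies between the two. A target $c^\star\in\C$ and a distribution $\D$ are fixed in advance. In each of $T$ rounds, an adversary either lets the instance be drawn from $\D$ or supplies one itself, and the learner is not told which. The learner predicts or abstains, and then sees the label given by $c^\star$. Its \emph{combined error} is the number of wrong predictions plus the number of abstentions on draws from $\D$. A class is learnable if the expected combined error can be made $o(T)$.

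If $\D$ is known \citep{ghms}, or if the injections are fixed in advance \citep{yb,begny}, finite VC dimension characterizes learnability. When $\D$ is hidden and the adversary is adaptive, the literature instead offers sufficient conditions: finite inference or certificate dimension \citep{eg}, finite reduction dimension \citep{yb,begny}, and small bracketing numbers \citep{montasser}. \citet{eg} single out the following problem.
\begin{center}
\emph{Does some combinatorial dimension characterize the classes\\ that are learnable under adaptive injections?}
\end{center}

\subsection{Our contributions}

\paragraph{No dimension characterizes learnability.}
The answer is no. Following \citet{bhmsy}, we say that a dimension has \emph{finite character} if each statement ``$\dim(\C)\ge d$'' is a finite formula quantifying over points and concepts. The VC, Littlestone, threshold and eluder dimensions and the star number are examples. So is any dimension defined by the presence of a pattern whose size is bounded by some function of $d$.

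\begin{theorem}[No characterizing dimension, informal]
Every dimension with finite character is either finite on some class with minimax error $T/2$, or infinite on some class with minimax error $O(\sqrt{T\log T})$.
\end{theorem}

\paragraph{Classes that are locally easy and globally unlearnable.}
The theorem follows from a construction in the spirit of graphs with large girth and large chromatic number \citep{erdos}.

\begin{theorem}[Local versus global error, informal]
For every $n$ there is a class of VC dimension at most $2$ whose minimax error is exactly $T/2$, while every restriction to $n$ points has minimax error $O(\sqrt{T\log T})$. The implied constant is absolute.
\end{theorem}

Any class on $n$ points is of course learnable with $n$ mistakes. The content is that $n$ may be arbitrarily large compared with $T$. The local rate cannot be lowered to $o(\sqrt T)$: we show that the tree lower bound of \citet{eg} can be run inside every unlearnable class, on a number of points bounded in terms of $T$.

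\paragraph{Finite restrictions and generic learners.}
The construction has two further consequences. The first rules out, on general domains, even dimensions whose finite witnesses have no size bound. The second concerns algorithms.

\begin{theorem}[Further consequences, informal]
There are two classes with the same finite restrictions, one with minimax error $O(\sqrt{T\log T})$ and one on which every measurable learner has error at least $T/2$. There is also a class with minimax error $O(\sqrt{T\log T})$ on which every learner that sees the class only through its projection onto the observed points has error at least $T/2$.
\end{theorem}

\subsection{Related Work}

\paragraph{The adversarial injection model.}
\citet{ghms} introduced the model and learned classes of VC dimension one without knowing $\D$. \citet{eg} proved an $\Omega(\sqrt T)$ lower bound and gave a general framework based on robust witnesses. Our learner follows these two works in predicting only when many past examples could be charged for a mistake. \citet{yb} learned every VC class against oblivious adversaries, and \citet{begny} obtained the optimal rate $\Theta(\sqrt{dT})$ there. Against adaptive adversaries, \citet{begny} and \citet{montasser} achieve $\tilde O(\sqrt T)$ under additional structure. \citet{yb} ask whether finite VC dimension alone is enough. Our construction shows in passing that it is not, but our subject is the stronger statement that no replacement with finite character works.

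\paragraph{Learning problems without a dimension.}
\citet{bhmsy} introduced finite character and ruled out such a characterization for the problem of estimating the maximum, through an independence result from set theory. Related negative results are known for distribution learning \citep{lechner} and for bandits \citep{hy,brukhim}. Our main theorem concerns binary labels on countable domains and involves no independence phenomenon. \citet{asilis} show that transductive learning is determined by finite restrictions, in contrast with Theorem~\ref{thm:borel}. \citet{mhs} show that local learners are suboptimal for robustness to test-time perturbations, which is an analogue of Theorem~\ref{thm:projection}.

\paragraph{Symmetric structures and Ramsey theory.}
The construction borrows from work on extending partial automorphisms \citep{hrushovski,hl}. The base graph and the device of attaching one bit per induced cycle, both in Lemma~\ref{lem:unwind}, are adapted from \citet{hkn}, who build on \citet{ho}. We use the Ramsey theorem of \citet{ehn} as a black box. Passing from a Ramsey property to an almost invariant distribution, by random orderings and duality, is an idea from the study of amenability \citep{moore,akl}.

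\section{Preliminaries}

\paragraph{Notation.}
A concept is a map $c:\X\to\{\pm1\}$, and we identify it with its set of positive points. The \emph{restriction} of a class $\C$ to $S\subseteq\X$ is the class $\C|_S=\{c\cap S: c\in\C\}$ on the domain $S$. In a \emph{disjoint union} of classes, the domains are made disjoint and each concept is negative outside its own domain. Domains are countable except in Theorem~\ref{thm:borel}. We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

\subsection{Adversarial Injection model}

The adversary first fixes $c^\star\in\C$ and a distribution $\D$ on $\X$. The learner knows only $\C$ and $T$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}[itemsep=0pt]
\item Knowing everything that has happened so far, the adversary picks a hidden bit $q_t$. If $q_t=0$, then $x_t$ is a fresh draw from $\D$. If $q_t=1$, the adversary picks $x_t$.
\item The learner sees $x_t$ and outputs $\hat y_t\in\{+1,-1,\perp\}$, possibly at random.
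\item The learner sees $y_t=c^\star(x_t)$.
\end{enumerate}

\paragraph{Objective.}
Let $\errmis=\sum_t\1[\hat y_t=-y_t]$ and $\errabs=\sum_t\1[\hat y_t=\perp,\ q_t=0]$. The \emph{error} of a learner is the supremum of $\E[\errmis+\errabs]$ over $c^\star$, $\D$ and adversaries. The \emph{minimax error} $R_\C(T)$ is its infimum over learners, and $\C$ is \emph{learnable} if $R_\C(T)=o(T)$. Predicting by a fair coin shows that $R_\C(T)\le T/2$ for every class.

\section{The limits of local obstructions}\label{sec:local}

\begin{theorem}[Locally easy, globally unlearnable]\label{thm:main}
There is an absolute constant $\kappa$ such that, for every $n\ge1$, some class $\C_n$ on a countable domain has $\VCdim(\C_n)\le2$ and satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $R_{\C_n}(T)=T/2$ for every $T$.
\item For every set $S$ of at most $n$ points and every $T\ge2$, the class $\C_n|_S$ has a deterministic learner with error at most $\kappa\sqrt{T\log T}$.
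\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
We start from a finite \emph{template}. It has a pool $B$ of negative points, on which $\D$ is uniform, and one positive point for each possible history. In each round the adversary tosses a coin. It either allows a draw from the pool or injects the positive point that belongs to the current history. The template is placed in the domain at random. If, together with any history, an unused pool point is distributed like the next positive point, then every action costs $1/2$. We call such a placement \emph{fair}. The task is to make the placement fair while keeping all small restrictions easy.

First we deal with draws from the pool of the target. We put a graph on the template in which the pool is a clique and the positive points are independent. A \emph{hole} is an induced cycle of length at least four. A graph without holes can be ordered so that the earlier neighbors of each vertex form a clique. That clique contains at most one point of any concept, so a past example can vouch that its earlier neighbors are negative and be wrong at most once. We place the template fairly in a finite graph, and then pass through a tower of graphs, each of which destroys the holes of the one below. This preserves fairness because histories are closed under induced paths. Any $n$ points at the top project, at some level, onto a graph without holes. The level and the ordering depend on the $n$ points, so a learner for the whole class cannot use them.

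Next we deal with draws from outside that pool. Using a Ramsey theorem, we lift the placement to a domain in which two copies of the template can overlap only in a few prescribed ways, at an arbitrarily small cost in fairness. Outside the pool of the target, the resulting class behaves much like root-to-leaf paths in a tree. Section~\ref{sec:framework} gives a single learner for both kinds of draws. The full proof is in Appendix~\ref{app:main}.

\medskip
The rate in part (b) is optimal up to the factor $\sqrt{\log T}$. The proof is in Appendix~\ref{app:tight}.

\begin{proposition}\label{prop:tight}
If $\C$ is not learnable, then for every $k\ge1$ there is a set $S$ of at most $(4k)^{4k+1}$ points with $R_{\C|_S}(T)\ge\sqrt T/4$ at $T=4k^2$.
\end{proposition}

\section{A Witness-Counting Learner for Rigid Classes}\label{sec:framework}

We now isolate the structure behind Theorem~\ref{thm:main}(b). Let $\to$ be a relation on $\X$ such that $x\to x'$ and $x'\to x$ never both hold. In particular $x\not\to x$. Two points are \emph{adjacent} if they are related in some direction, and a \emph{chain} is a set of pairwise adjacent points. The \emph{predecessors} of $z$ in a concept $c$ are the points $y\in c$ with $y\to z$.

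\begin{definition}[Rigid class]\label{def:rigid}
A class $\C$ is \emph{rigid} if there are such a relation $\to$ and sets $\Pool(c)\subseteq\X$, for $c\in\C$, with the following properties.
\begin{enumerate}[label=\textup{(R\arabic*)},itemsep=0pt]
\item Every concept is finite, and $\to$ is transitive on it.
\item Two distinct nonadjacent points lie together in at most one concept.
\item If $z\to z'$, then $z$ has the same predecessors in all concepts that contain $z$ and $z'$.
\item If $y\to z\to z'$ lie in one concept, $z\to x$ and $z'\to x$, then $y\to x$.
\item If $x\notin\Pool(c)$, then $\{z\in c: z\to x\}$ is a chain.
\end{enumerate}
\end{definition}

A rigid class has VC dimension at most $2$. Indeed, among three points of a concept, some two force the third to be positive: a nonadjacent pair does so by (R2), and the last two points of a chain do so by (R3).

\begin{definition}[Guard]\label{def:guard}
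A \emph{guard} for a rigid class is a map $P:\X\to2^\X$ such that, for every $c\in\C$,
\begin{enumerate}[label=\textup{(G\arabic*)},itemsep=0pt]
\item $|P(b)\cap c|\le1$ for all $b\in\X$;
\item for all $b,b'\in\Pool(c)$, possibly equal, $b\in P(b')$ or $b'\in P(b)$.
\end{enumerate}
\end{definition}

Restrictions of rigid classes are rigid: give each trace $c\cap S$ the pool $\Pool(c)\cap S$, for any one concept $c$ with that trace. Disjoint unions of rigid classes are rigid, with no relations between the parts, and guards for the parts combine into a guard for the union.

The classes $\C_n$ will be rigid, and their $n$-point restrictions will have guards. The learner keeps the set $H$ of points on which it has erred. A point $x$ is \emph{live} for $H$ if $z\to x$ fails for at most one $z\in H$.

\begin{algorithm}[ht]
\caption{Witness-Counting Learner}\label{alg}
\DontPrintSemicolon
\KwIn{Rigid class $\C$; guard $P$; threshold $\alpha$}
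$H\gets\emptyset$\;
\For{$t=1,\dots,T$}{
Receive $x_t$ and apply the first rule that fits:\;
\quad (1) if all concepts containing $H$ give $x_t$ the same label, predict it\;
\quad (2) if $x_t$ is not live for $H$, predict $-1$\;
\quad (3) if $x_t\in P(x_s)$ for at least $\alpha$ rounds $s<t$, predict $-1$\;
\quad (4) if $x_s$ is live for $H$ and $x_t\not\to x_s$ for at least $\alpha$ rounds $s<t$, predict $-1$\;
\quad (5) otherwise abstain\;
After a mistake, add $x_t$ to $H$\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\C$ be a rigid class with a guard, let $T\ge2$, and let $\alpha\ge10\log T+14$ be an integer. Against every adaptive adversary, Algorithm~\ref{alg} satisfies
\[
\errmis\le1+\frac{3T}{\alpha}\qquad\text{and}\qquad\E[\errabs]\le1+2(8\alpha+1)(1+\log T).
\]
For $\alpha=\lceil\sqrt{T/\log T}+10\log T+14\rceil$, its error is at most $\kappa\sqrt{T\log T}$, where $\kappa$ is an absolute constant.
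\end{theorem}

\subsection{Proof Sketch for Theorem~\ref{thm:upper}}

\paragraph{Bounding $\errmis$.}
A mistake under rule (2) identifies the target. A mistake under rule (3) or (4) is charged to the past rounds that triggered the rule, and no round is charged more than three times.

\paragraph{Bounding $\E[\errabs]$.}
Of any two pool points, one is a witness for the other under rule (3). Of any two live points, one is a witness for the other under rule (4). So only $O(\alpha)$ such points in a sample are short of witnesses. The difficulty is that the adversary chooses $H$, and hence the live set, after seeing the sample. By (R4) and (R5), it can produce only polynomially many live sets on the sample points outside the pool, so a union bound applies. The full proof is in Appendix~\ref{app:upper}.

\section{No Characterizing Dimension}\label{sec:nodim}

A \emph{dimension} assigns to each class a value in $\mathbb N\cup\{\infty\}$.

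\begin{definition}[Finite character, after \citealp{bhmsy}]
A dimension has \emph{finite character} if, for each $d$, the condition $\dim(\C)\ge d$ is expressed by a first-order sentence. Such a sentence is built from equality and the relation $x\in c$, using Boolean connectives and quantifiers over points $x\in\X$ and concepts $c\in\C$.
\end{definition}

There are finitely many classes on a given number of points, up to isomorphism. So this covers every definition of the form ``some restriction to at most $n(d)$ points belongs to a given list'', however fast $n(d)$ grows.

\begin{theorem}\label{thm:nodim}
Let $\dim$ have finite character. Among classes of VC dimension at most $2$ on countable domains, at least one of the following exists:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a class with $\dim(\C)<\infty$ and $R_\C(T)=T/2$ for all $T$;
\item a class with $\dim(\C)=\infty$ and $R_\C(T)\le\kappa\sqrt{T\log T}$ for all $T\ge2$.
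\end{enumerate}
In particular, finiteness of $\dim$ does not characterize learnability.
\end{theorem}

\paragraph{Proof sketch.}
If (a) fails, then $\dim(\C_n)=\infty$ for all $n$. Suppose that $\dim\ge d$ is witnessed on $n(d)$ points, and take a witness from $\C_{n(d)}$. It is rigid and has a guard. The disjoint union of these witnesses has infinite dimension, and Theorem~\ref{thm:upper} applies to it. For general sentences, the compactness theorem of first-order logic replaces the disjoint union.

\medskip
One might hope to escape by allowing finite witnesses of unbounded size. On uncountable domains this fails too. There we make the usual requirement that a learner's output probabilities be Borel functions of what it has seen, and the lower bound uses this requirement.

\begin{theorem}\label{thm:borel}
There are a class $\C$ of finite subsets of a Polish space and a class $\C'$ on a countable domain that have the same finite restrictions up to isomorphism, while $R_\C(T)=T/2$ and $R_{\C'}(T)\le\kappa\sqrt{T\log T}$ for all $T\ge2$.
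\end{theorem}

\paragraph{Generic learners.}
Call a learner \emph{projection-based} if its output distribution in round $t$ depends only on $T$, the past labels, the equalities among $x_1,\dots,x_t$, and the set of patterns $\{(c(x_1),\dots,c(x_t)):c\in\C\}$. Learners that count shattered subsets of the observed sequence are of this kind, and such counts give optimal rates against oblivious adversaries \citep{begny}.

\begin{theorem}\label{thm:projection}
There is a class $\C^\star$ on a countable domain with $R_{\C^\star}(T)\le\kappa\sqrt{T\log T}$ for all $T\ge2$, on which every projection-based learner has error at least $T/2$.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:nodim}.

\begin{remark}
Algorithm~\ref{alg} uses a label only after it has predicted. In the lower bound, the label reveals $q_t$. So Theorem~\ref{thm:nodim} also holds if labels are hidden after abstentions, or if $q_t$ is announced after each round.
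\end{remark}

\section{Discussion}

With a known distribution or an oblivious adversary, shattered sets explain every failure of learning under injections. With a hidden distribution and an adaptive adversary, no family of bounded patterns does. Several questions remain.

\paragraph{Global parameters.}
Theorem~\ref{thm:nodim} does not exclude parameters defined by the existence of an object on the whole domain, such as a guard or the certificate map of \citet{eg}. It shows that a characterization has to go beyond statements about boundedly many points and concepts.

\paragraph{Natural classes.}
Our classes come from Ramsey theory, and their finite parts are enormous. How large must a finite class be before its local and global errors separate? For which natural families of classes do local obstructions suffice?

\paragraph{The logarithmic factor.}
We do not know whether the rate in Theorem~\ref{thm:main}(b) can be improved to $O(\sqrt T)$, which would match Proposition~\ref{prop:tight}.

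\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The template and the lower bound}

Fix $m\ge2$ and a set $B$ of $m^3$ \emph{pool points}. A \emph{play} is a sequence $\sigma$ of length at most $m$ over $B\cup\{+\}$ in which no element of $B$ is repeated. Each play $\sigma$ that ends in $+$ has its own \emph{positive point} $z_\sigma$. Let $Z$ be the set of positive points, and let $A=A_m=B\cup Z$ be the \emph{template}.

The \emph{history} $h(\sigma)$ is the tuple whose $t$-th entry is $\sigma_t$ if $\sigma_t\in B$, and $z_{\sigma_1\cdots\sigma_t}$ if $\sigma_t=+$. Its entries are distinct. A \emph{fork} is a pair $(\sigma,b)$, where $\sigma$ is a play of length less than $m$ and $b\in B$ does not occur in $\sigma$. The two histories $h(\sigma b)$ and $h(\sigma{+})$ of a fork differ only in their last entry.

A random injection $\varphi:A\to\X$ is \emph{$\varepsilon$-fair} if, for every fork, the laws of the tuples $\varphi(h(\sigma b))$ and $\varphi(h(\sigma{+}))$ are within total variation distance $\varepsilon$.

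\begin{lemma}\label{lem:fair}
Let $\varphi$ be $(1/m)$-fair, with $\varphi(Z)\in\C$ always, and let $T\le m$. For every learner there are a value of $\varphi$ and an adversary, presenting only points of $\varphi(A)$, against which the expected combined error is at least $(1-1/m)^2\,T/2$.
\end{lemma}

\begin{proof}
Draw $\varphi$, set $c^\star=\varphi(Z)$, and let $\D$ be uniform on $\varphi(B)$. The adversary keeps a play $\sigma$, initially empty, and tosses a fair coin in each round. On heads it injects $\varphi(z_{\sigma+})$ and appends $+$ to $\sigma$. On tails it allows a draw $\varphi(b)$ and appends $b$. If $b$ already occurs in $\sigma$, it gives up and lets all remaining rounds be i.i.d. The evolution of $\sigma$ is independent of $\varphi$ and of the learner.

Condition on reaching round $t$ with a given play $\sigma$, which fixes the past labels. For a tuple $u$ of $t$ instances, let $p(u)$ be the probability that the learner outputs $-1$ in round $t$ when shown $u$ with these past labels. An injection costs $p(u)$ in expectation, and a draw from $\D$ costs $1-p(u)$. So the expected cost of the round is at least
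\[
\sum_{b\notin\sigma}\frac1{2|B|}\Bigl(1-\E\,p\bigl(\varphi(h(\sigma b))\bigr)+\E\,p\bigl(\varphi(h(\sigma{+}))\bigr)\Bigr)\ \ge\ \frac12\Bigl(1-\frac1{m^2}\Bigr)\Bigl(1-\frac1m\Bigr).
\]
The adversary reaches round $t$ without giving up with probability at least $(1-m^{-2})^{t-1}$, and $(1-m^{-2})^t\ge1-1/m$. Sum over $t$, and take a value of $\varphi$ that achieves at least the average.
\end{proof}

Given a set $\Phi$ of injections of $A$ into some domain and a subset $S$ of that domain, call $P:S\to2^S$ a \emph{guard for $\Phi$ on $S$} if (G1) and (G2) hold with $c=\varphi(Z)\cap S$ and $\Pool(c)=\varphi(B)\cap S$, for every $\varphi\in\Phi$.

\emph{Guards can be pulled back.} Suppose that $\pi$ is a map such that $\pi\circ\varphi$ belongs to a set $\Psi$ of injections for all $\varphi\in\Phi$. If $P$ is a guard for $\Psi$ on $\pi(S)$, then $b\mapsto S\cap\pi^{-1}(P(\pi(b)))$ is a guard for $\Phi$ on $S$. Here (G2) is immediate, and (G1) holds because $\pi$ is injective on $\varphi(Z)$.

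\subsection{A fair placement with local guards}

\begin{lemma}\label{lem:unwind}
For every $n$ there are a finite set $Y$ and a $0$-fair random injection $\psi:A\to Y$ whose support has a guard on every $S\subseteq Y$ with $|S|\le n$.
\end{lemma}

\begin{proof}
Define a graph $\sim$ on $A$ in which $B$ is a clique, $Z$ is an independent set, and $z_\sigma\sim b$ exactly when $b$ occurs in $\sigma$. It has three properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{The two histories of a fork $(\sigma,b)$ induce the same graph.} In both, the last entry is joined to exactly the pool points of $\sigma$.
\item \emph{There are no holes.} Every vertex of a hole has two neighbors that are not joined. The neighbors of a positive point form a clique, so a hole would lie inside the clique $B$.
\item \emph{An induced path with both ends in a history lies inside that history.} As in (ii), its interior vertices are pool points. The two path neighbors of an interior vertex are not joined, so one of them is positive and is therefore an end of the path. A history that contains a positive point contains all neighbors of that point.
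\end{enumerate}
We build finite graphs $Y_0,Y_1,\dots$ and $0$-fair random maps $\psi_j:A\to Y_j$, each of which embeds $A$ as an induced subgraph.

\textbf{The base graph.} Let $k=|A|$ and $Y_0=[k]\times\F_2^k$. Join $(i,u)$ to $(i',u')$ if $i\ne i'$ and $u_{i'}+u'_i=1$. Choose a uniform bijection $\iota:A\to[k]$. Then choose vectors $(u^a)_{a\in A}$ uniformly subject to
\[
u^a_{\iota(a')}+u^{a'}_{\iota(a)}=\1[a\sim a']\qquad\text{for all }a\ne a',
\]
and set $\psi_0(a)=(\iota(a),u^a)$. This is an induced embedding. Different pairs $\{a,a'\}$ constrain disjoint pairs of bits. So on any tuple of distinct points, the indices are uniform and distinct, and the vectors are uniform subject to the constraints inside the tuple. This law depends only on the graph induced on the tuple. By (i), $\psi_0$ is $0$-fair.

\textbf{From $Y_j$ to $Y_{j+1}$.} Mark one edge $e_Q$ in every hole $Q$ of $Y_j$. A vertex of $Y_{j+1}$ is a pair $(y,\chi)$, where $y\in Y_j$ and $\chi$ assigns a bit in $\F_2$ to each hole through $y$. Join $(y,\chi)$ to $(y',\chi')$ if $y\sim y'$ and
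\begin{equation}\label{eq:twist}
\chi(Q)+\chi'(Q)=\1\bigl[\{y,y'\}=e_Q\bigr]\qquad\text{for every hole $Q$ through both $y$ and $y'$.}
\end{equation}
The projection $(y,\chi)\mapsto y$ sends edges to edges.

Given $\psi_j$, consider a hole $Q$. By (ii) it is not contained in $\psi_j(A)$, so $Q\cap\psi_j(A)$ is a disjoint union of induced paths. On each of these paths, exactly two assignments of bits satisfy the equations \eqref{eq:twist} for $Q$, and they are complementary. Choose one uniformly, independently for every path and every hole. Attaching these bits to the points of $\psi_j(A)$ defines $\psi_{j+1}$. It projects to $\psi_j$, so it preserves non-edges. It preserves edges because holes are induced: an edge with both ends on $Q$ is an edge of one of the paths.

Let $h$ be a history. By (iii), $\psi_j(h)$ meets each of these paths in a subpath or not at all. Hence different components of $Q\cap\psi_j(h)$ lie on different paths, and they receive independent uniform solutions of \eqref{eq:twist}. Thus $\psi_{j+1}(h)$ is obtained from the tuple $\psi_j(h)$ by a random rule that depends on that tuple alone. Tuples with equal laws therefore have lifts with equal laws, and $\psi_{j+1}$ is $0$-fair.

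\textbf{The guard.} Put $Y=Y_{n^2}$ and $\psi=\psi_{n^2}$. Let $S\subseteq Y$ have between $1$ and $n$ points, and let $S_j$ be its projection to $Y_j$. In passing from $S_{j+1}$ to $S_j$, neither the number of vertices nor the number of non-edges can increase. Their sum lies in $[n^2]$ and there are $n^2+1$ levels, so for some $j$ both numbers are unchanged. The projection $S_{j+1}\to S_j$ is then a graph isomorphism.

If $S_j$ contained a hole $Q$, it would lift to a cycle of the same length in $S_{j+1}$. Summing \eqref{eq:twist} for $Q$ around this cycle would give $0=1$. So $S_j$ has no holes. A finite graph without holes has an ordering in which the earlier neighbors of each vertex form a clique \citep{fg}. Let $P(y)$ be the clique formed by $y\in S_j$ and its earlier neighbors. Since $\psi_j(Z)$ is always independent and $\psi_j(B)$ is always a clique, $P$ is a guard on $S_j$ for the support of $\psi_j$. Pull it back to $S$.
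\end{proof}

\subsection{Making the class rigid}

We use structures with relations and partial functions. A substructure must be closed under the functions. An embedding is an injection that preserves and reflects the relations and the domains of the functions, and commutes with the functions. The \emph{free amalgam} of two structures over a common substructure, possibly empty, is their union with no further tuples in any relation or in the domain of any function. An \emph{ordered} structure also carries a linear order, which its embeddings must preserve. A \emph{copy} is the image of an embedding.

\begin{theorem}[{\citealp[Theorem 1.3]{ehn}}]\label{thm:ramsey}
Let $\K$ be a class of finite structures with relations and partial functions, closed under isomorphism, substructures and free amalgams. For all ordered members $E,W$ of $\K$ and every $q$, there is an ordered member $M$ of $\K$ with the following property. For every $q$-coloring of the copies of $E$ in $M$, there is a copy of $W$ in $M$ in which all copies of $E$ have the same color.
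\end{theorem}

Apply this once for each substructure $E$ of $W$, using the output of one application as the second input of the next. This gives an $M$ such that every $q$-coloring of its substructures admits a \emph{homogeneous} copy of $W$: one in which the color of a substructure depends only on its ordered isomorphism type.

Define a relation $\to$ on the template by
\[
z_\sigma\to z_{\sigma'}\ \text{ if $\sigma$ is a proper prefix of $\sigma'$},\qquad z_\sigma\to b\ \text{ if $b\in B$ does not occur in $\sigma$}.
\]
This is a strict partial order, and the predecessors of a positive point form a chain. From here on, adjacency refers to $\to$.

\begin{lemma}\label{lem:rigid}
For every $n$ and $\varepsilon>0$ there are a finite set $X$ with a relation $\to$, and a set $\Phi$ of injections $A\to X$ that preserve and reflect $\to$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
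\item two distinct nonadjacent points lie in $\varphi(Z)$ for at most one $\varphi\in\Phi$;
\item the class $\{\varphi(Z):\varphi\in\Phi\}$ is rigid, with $\Pool(\varphi(Z))=\varphi(B)$;
\item $\Phi$ has a guard on every set of at most $n$ points;
\item some distribution on $\Phi$ is $\varepsilon$-fair.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Y$ from Lemma~\ref{lem:unwind}, and let $\Psi$ be the support of the random injection given there. For $\psi\in\Psi$, let $A_\psi$ be the structure on $A$ with the relation $\to$ and with:
\begin{itemize}[itemsep=0pt]
\item a unary relation $U_y$ for each $y\in Y$, true at $a$ exactly when $\psi(a)=y$;
\item a partial function $F(z,x)$, defined when $z\to x$ and $z$ has a predecessor, whose value is the last predecessor of $z$;
\item a partial function $G_a(z,z')$ for each $a\in A$, defined when $z,z'$ are distinct nonadjacent points of $Z$, whose value is $a$.
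\end{itemize}
In any structure for this language, call two distinct points \emph{linked} if they are adjacent or some $G_a$ is defined on them. Let $\K$ consist of the finite structures in which every set of at most three pairwise linked points, including every single point, generates a substructure that embeds in some $A_\psi$.

The class $\K$ contains every $A_\psi$ and is closed under substructures. It is also closed under free amalgams, because a pairwise linked set lies in one of the two sides, and so does the substructure it generates. In a member of $\K$, the relations $x\to x'$ and $x'\to x$ never both hold, and each point $x$ satisfies $U_y$ for exactly one $y$, which we call $\pi(x)$.

Let $W\in\K$ be the disjoint union of the ordered structures $(A_\psi,<)$, over all $\psi\in\Psi$ and all linear orders $<$ on $A$. Extend these orders to a linear order on $W$. Let $N$ be the number of forks, let $\delta=\varepsilon/N$, and let $q=(\lfloor1/\delta\rfloor+1)^{N\cdot m!}$. Take an ordered $M\in\K$ in which every $q$-coloring admits a homogeneous copy of $W$. Let $X$ be its set of points. Let $\Phi$ be the set of all embeddings of the structures $A_\psi$ into $M$, ignoring orders.

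\textbf{Proof of (a).} If $z,z'\in\varphi(Z)$ are distinct and nonadjacent, then $\varphi(a)=G_a(z,z')$ for all $a\in A$.

\textbf{Proof of (b).} Since $m\ge2$, the set $Z$ has a nonadjacent pair. By (a), each concept comes from exactly one $\varphi$, so its pool is well defined. (R1) holds in the template, and (R2) follows from (a). If $z\to z'$ lie in a concept, then the predecessors of $z$ in it are
\[
F(z,z'),\quad F(F(z,z'),z'),\quad\dots,
\]
for as long as these are defined. This gives (R3).

In (R4), the points $z,z',x$ are pairwise linked. The substructure they generate contains $y$, by the list above, and embeds in a template. Since $\to$ is transitive there, $y\to x$.

For (R5), suppose that $z\to x$ and $z'\to x$ for distinct nonadjacent $z,z'\in\varphi(Z)$. These three points are pairwise linked. The substructure they generate contains $\varphi(A)$, and it has at most $|A|$ points because it embeds in a template. So $x\in\varphi(A)$. The predecessors of a positive point form a chain, so $x\in\varphi(B)$.

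\textbf{Proof of (c).} We have $\pi\circ\varphi\in\Psi$ for all $\varphi\in\Phi$. Pull back the guards of Lemma~\ref{lem:unwind}.

\textbf{Proof of (d).} Every history is a substructure of $A_\psi$: it is closed under $F$, and its positive points form a chain, so no $G_a$ is defined on it. The two histories of a fork are isomorphic, entry by entry, once the relations $U_y$ are ignored. Indeed, in both of them the last entry $x$ has $z\to x$ for every earlier positive entry $z$ and is adjacent to nothing else, and $F(z,x)$ depends only on $z$.

A \emph{test} $f$ consists of a function $f_{\sigma,b}:X^{|\sigma|+1}\to[0,1]$ for each fork. Put
\[
\Delta(f,\varphi)=\sum_{(\sigma,b)}\Bigl(f_{\sigma,b}\bigl(\varphi(h(\sigma b))\bigr)-f_{\sigma,b}\bigl(\varphi(h(\sigma{+}))\bigr)\Bigr).
\]
Given $f$, round its values down to multiples of $\delta$ to obtain $\bar f$. Color a substructure with points $x_1<\dots<x_t$ by the table of values $\bar f_{\sigma,b}(x_{\rho(1)},\dots,x_{\rho(t)})$, indexed by the forks with $|\sigma|=t-1$ and the permutations $\rho$ of $[t]$. For each $t$ there are at most $q$ tables, so this can be encoded as a $q$-coloring. Take a homogeneous copy of $W$.

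Draw $\psi$ as in Lemma~\ref{lem:unwind} and, independently, a uniform linear order $<$ on $A$. Let $\varphi$ be the embedding of the component $(A_\psi,<)$ in the homogeneous copy. For either history $h$ of a fork, $\bar f_{\sigma,b}(\varphi(h))$ is one and the same function of the tuple $\psi(h)$ and of the relative order of the entries of $h$. The tuple $\psi(h)$ has the same law for both histories, and the relative order is uniform and independent of it. Hence $\E\,\Delta(\bar f,\varphi)=0$, and so $\E\,\Delta(f,\varphi)\le N\delta=\varepsilon$.

Thus every test has some $\varphi\in\Phi$ with $\Delta(f,\varphi)\le\varepsilon$. The tests form a compact convex set, and $\Delta$ is linear in $f$. By the minimax theorem, a single distribution on $\Phi$ has $\E\,\Delta(f,\varphi)\le\varepsilon$ for all $f$. The maximum of this expectation over $f$ is the sum over forks of the total variation distances, so the distribution is $\varepsilon$-fair.
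\end{proof}

\subsection{Completing the proof}\label{app:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_{m,n}$ and $\Phi_{m,n}$ be given by Lemma~\ref{lem:rigid} for the template $A_m$, the size $n$, and $\varepsilon=2^{-n}/m$. Let $\C_n$ be the disjoint union of the resulting classes over all $m\ge2$. It is rigid, so $\VCdim(\C_n)\le2$. Lemma~\ref{lem:fair} gives $R_{\C_n}(T)\ge(1-1/m)^2\,T/2$ for all large $m$, which proves (a).

A set $S$ of at most $n$ points meets each $X_{m,n}$ in at most $n$ points. So $\C_n|_S$ is rigid and has a guard, by Lemma~\ref{lem:rigid}(b) and (c). Theorem~\ref{thm:upper} now gives (b).
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Let $w=4k$, and define a rank for sets $V\subseteq\C$ as follows. The empty set has rank $-1$, and every other set has rank at least $0$. We have $\rank(V)\ge r+1$ if there are $w$ labeled examples such that, for each $i\in[w]$, the concepts of $V$ that disagree with the $i$-th example and no other form a set of rank at least $r$. Call such examples a \emph{star}. Its points are necessarily distinct. Rank is monotone in $V$.

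\textbf{If $\rank(\C)<w$, then $\C$ is learnable.} Let $V$ be the set of concepts consistent with the past. Predict a label on $x_t$ if restricting $V$ to the opposite label would lower its rank, and abstain if neither label has this property. There are at most $w$ mistakes, and at most $w$ epochs of constant rank.

Consider an epoch of rank $r$ that begins with $V=V_0$. Let $\xi_1,\xi_2,\dots$ be the draws from $\D$ made from then on, extended to an infinite i.i.d.\ sequence. Suppose the learner abstains on $\xi_i$ during this epoch. By monotonicity, the concepts of $V_0$ that misclassify $\xi_i$ and no other of $\xi_1,\dots,\xi_i$ have rank at least $r$. Fewer than $w$ of these $i$ draws can have this property, since $\rank(V_0)=r$. By exchangeability the event has probability at most $w/i$. The error is therefore $O(w^2\log T)$.

\textbf{If $\rank(\C)\ge w$, the lower bound holds.} Unfolding the definition gives a $w$-ary tree of depth $w$, with a star at every internal node and a consistent concept at every leaf. Let $S$ be the set of its at most $w^{w+1}$ points. We run the adversary of \citet[Theorem 3.1]{eg}. Choose a uniform path from the root, with the concept at its leaf as the target. The target disagrees with exactly one example, the \emph{exceptional} one, in each star on the path. Use $w$ blocks of $k$ rounds, presenting in block $i$ uniform draws from the $i$-th star. One uniformly chosen block is i.i.d.\ and defines $\D$, and the others are injected. The choice of this block is independent of the stream, so every abstention costs $1/w$ in expectation.

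In each round, with probability at least $1-2k/w=1/2$, neither the current point nor the exceptional point has appeared earlier in the block. Given this event, the current star and the learner's view, the exceptional point is uniform among the points not yet seen in the block. Each label then has probability at least $1/w$, so every action costs at least $1/w$. The total over $T=4k^2$ rounds is at least $T/(2w)=\sqrt T/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:mistakes}
Algorithm~\ref{alg} makes at most $1+3T/\alpha$ mistakes, and it abstains only when $H$ is a chain in $c^\star$.
\end{lemma}

\begin{proof}
By induction, $H\subseteq c^\star$, rule (1) is always correct, and every mistake adds a new point of $c^\star$ to $H$. Once $H$ is not a chain, (R2) implies that rule (1) applies in every round.

Suppose that rule (2) errs on $x$. Then $x\in c^\star\setminus H$, and there are $z\to z'$ in $H$ with $z\not\to x$ and $z'\not\to x$. If $x\to z$, then (R3) would put $x$ in every concept containing $H$, and rule (1) would have applied. So $x$ and $z$ are nonadjacent, and $H$ ceases to be a chain. This happens at most once.

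Charge a mistake under rule (3) or (4) to each of the at least $\alpha$ rounds $s$ that triggered the rule. Under rule (3), round $s$ is charged at most once, by (G1). Under rule (4), each charge adds to $H$ a new point $z$ with $z\not\to x_s$, so after two charges $x_s$ is never live again. Hence these two rules err at most $3T/\alpha$ times.
\end{proof}

For a chain $H\subseteq c^\star$, let $L_H$ be the set of points outside $\Pool(c^\star)$ that are live for $H$.

\begin{lemma}\label{lem:traces}
On any set of $k\ge1$ points, the sets $L_H$ have at most $(4k)^3$ distinct traces.
\end{lemma}

\begin{proof}
Let $S$ be the set of given points that lie outside $\Pool(c^\star)$. For $x\in S$, the set $I_x=\{z\in c^\star:z\to x\}$ is a finite chain, by (R1) and (R5). Let $I_x^-$ be obtained by deleting its last element, if it has one. By (R4), $I_x^-$ is closed under taking predecessors in $c^\star$.

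For $z\in c^\star$, put $O_z=\{x\in S:z\in I_x\}$ and $O_z^-=\{x\in S:z\in I_x^-\}$. If $y\to z$, then $O_z^-\subseteq O_y^-$. If $y,z$ are distinct and nonadjacent, these two sets are disjoint. So the sets $O_z^-$ form a laminar family, which has at most $2k$ members. Moreover $O_z=O_z^-$ for all but at most $k$ points $z$. Hence there are at most $3k$ distinct sets $O_z$.

Suppose $|H|\ge3$. If two of the last three elements of $H$ lie in $I_x$, then the earlier of the two lies in $I_x^-$, and so do all elements of $H$ that precede the last three. Thus $x$ is live for $H$ exactly when it is live for the last three elements. In all cases, $L_H\cap S$ is determined by a list of at most three sets $O_z$. There are at most $(3k+1)^3\le(4k)^3$ such lists.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $\mathcal L$ be a family of sets with at most $(4k)^3$ traces on any $k\ge1$ points. Let $\rhd$ be a relation such that $x\rhd x'$ or $x'\rhd x$ whenever $x,x'$, possibly equal, lie in a common member of $\mathcal L$. For $1\le i\le T$ and independent $\xi_1,\dots,\xi_i\sim\D$, put
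\[
\mathrm{Bad}(L)=\bigl\{x\in L:\text{fewer than $\alpha$ indices $j\le i$ have $\xi_j\in L$ and $\xi_j\rhd x$}\bigr\}.
\]
If $\alpha\ge10\log T+14$ is an integer, then $\E\sup_{L\in\mathcal L}\D(\mathrm{Bad}(L))\le(8\alpha+1)/i$.
\end{lemma}

\begin{proof}
Draw $i$ further points $\xi_{i+1},\dots,\xi_{2i}$. By Jensen's inequality, the expectation is at most $\frac1i\,\E\sup_L|\{l>i:\xi_l\in\mathrm{Bad}(L)\}|$. By exchangeability, we may fix the $2i$ points and choose uniformly which $i$ indices are the original ones.

Fix a trace $L$. For an index $l$ with $\xi_l\in L$, call $j\ne l$ a \emph{witness} if $\xi_j\in L$ and $\xi_j\rhd\xi_l$. At most $8\alpha$ such indices $l$ have fewer than $4\alpha$ witnesses. Indeed, if there are $r$ of them, each pair among them contributes a witness, so $\binom r2\le r(4\alpha-1)$.

If $l$ has $d\ge4\alpha$ witnesses, the probability that fewer than $\alpha\le d/4$ of them are original is at most $e^{-d/8}\le e^{-\alpha/2}$, by Hoeffding's inequality for sampling without replacement. There are at most $(8i)^3$ traces and $2i$ indices, and the count inside the supremum never exceeds $i$. So its expected supremum is at most $8\alpha+1024\,i^5e^{-\alpha/2}\le8\alpha+1$.
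\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The mistake bound is Lemma~\ref{lem:mistakes}. Let the i.i.d.\ rounds use, in order, the terms of an infinite i.i.d.\ sequence $\xi_1,\xi_2,\dots$. We apply Lemma~\ref{lem:sampling} twice.
\begin{itemize}[itemsep=0pt]
\item Take $\mathcal L=\{\Pool(c^\star)\}$, with $b\rhd x$ meaning $x\in P(b)$. The hypothesis on $\rhd$ is (G2).
\item Take the family of all sets $L_H$, with $b\rhd x$ meaning $x\not\to b$. The hypotheses follow from Lemma~\ref{lem:traces} and from the fact that $x\to b$ and $b\to x$ never both hold.
\end{itemize}
Suppose that the learner has seen $\xi_1,\dots,\xi_i$ and would abstain on $x$. Then $H$ is a chain and $x$ is live for it. If $x\in\Pool(c^\star)$, then $x$ is in the bad set of the first application, because rule (3) does not apply. Otherwise $x$ is in $\mathrm{Bad}(L_H)$ for the second application, because rule (4) does not apply.

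The adversary commits to an i.i.d.\ round before its draw is made. So the probability that an $(i+1)$-st i.i.d.\ round occurs and ends in an abstention is at most $2(8\alpha+1)/i$. Sum over $1\le i<T$, and add $1$ for the first i.i.d.\ round. For the stated $\alpha$, the total error is $O(\sqrt{T\log T}+\log^2T)=O(\sqrt{T\log T})$.
\end{proof}

\section{Proofs for Section~\ref{sec:nodim}}\label{app:nodim}

\begin{lemma}\label{lem:compact}
Let $\X$ be countable. If every finite restriction of $\C$ has a deterministic learner with error at most $r$ at horizon $T$, then so does $\C$.
\end{lemma}

\begin{proof}
Exhaust $\X$ by finite sets $S_1\subseteq S_2\subseteq\cdots$, and take such a learner for each $\C|_{S_j}$. There are countably many inputs and three outputs, so a subsequence of these learners converges pointwise to a learner for $\C$.

Suppose first that $\D$ has finite support and the adversary is deterministic. Against the limit learner, only finitely many streams can occur. Some learner in the subsequence is defined on all of them and agrees with the limit there, so the expected combined error is at most $r$. A randomized adversary is a mixture of deterministic ones. Finally, every $\D$ is a limit in total variation of finitely supported distributions.
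\end{proof}

\subsection{Proof of Theorem~\ref{thm:nodim}}

\begin{proof}
If $\dim(\C_n)<\infty$ for some $n$, then (a) holds. Assume that $\dim(\C_n)=\infty$ for all $n$. View a class as a structure with two sorts, points and concepts, and the membership relation. Let $\Sigma$ be the set of first-order sentences that hold in all but finitely many $\C_n$. Every finite subset of $\Sigma$ has a model. By the compactness and L\"owenheim--Skolem theorems, $\Sigma$ has a countable model $\C_\infty$. This model is a concept class, since $\Sigma$ says that distinct concepts differ at some point.

For each $d$, the sentence expressing $\dim\ge d$ belongs to $\Sigma$. So $\dim(\C_\infty)=\infty$. Likewise $\VCdim(\C_\infty)\le2$.

Call a finite class \emph{easy} if, for every $T\ge2$, it has a deterministic learner with error at most $\kappa\sqrt{T\log T}$. For each $k$, the statement ``every restriction to $k$ distinct points is easy'' is a first-order sentence, because there are only finitely many classes on $[k]$. It holds in $\C_n$ for all $n\ge k$, and hence in $\C_\infty$. By Lemma~\ref{lem:compact}, $\C_\infty$ satisfies (b).
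\end{proof}

\subsection{Proof of Theorem~\ref{thm:borel}}

\begin{proof}
Take $X_{m,n}$ and $\Phi_{m,n}$ from Appendix~\ref{app:complete}. For each $m\ge2$, form the compact space $X_m=\prod_{n\ge1}X_{m,n}$. A sequence $\varphi=(\varphi_n)_n$ with $\varphi_n\in\Phi_{m,n}$ is an injection of $A_m$ into $X_m$. Let $\C$ consist of all the sets $\varphi(Z)$, on the disjoint union of the spaces $X_m$.

\textbf{The class is unlearnable.} Draw the $\varphi_n$ independently from their $(2^{-n}/m)$-fair distributions. The total variation distance between product measures is at most the sum of the distances between their factors, so $\varphi$ is $(1/m)$-fair. The proof of Lemma~\ref{lem:fair} applies to every Borel learner. Letting $m\to\infty$ gives $R_\C(T)=T/2$.

\textbf{The class is rigid.} In $X_m$, write $x\to x'$ if $x_n\to x'_n$ for all $n$, and set $\Pool(\varphi(Z))=\prod_n\varphi_n(B)$. Each $\varphi$ preserves and reflects $\to$, which gives (R1). Distinct nonadjacent points of $\varphi(Z)$ are distinct and nonadjacent in every coordinate. By Lemma~\ref{lem:rigid}(a) they determine every $\varphi_n$, which gives (R2). If $z\to z'$ lie in $\varphi(Z)$, they determine the chain of predecessors of $z_n$ in $\varphi_n(Z)$ for every $n$. The $j$-th predecessor of $z$ is the sequence of the $j$-th elements of these chains, which gives (R3). Property (R4) holds coordinate by coordinate. For (R5), use one coordinate $n$ with $x_n\notin\varphi_n(B)$.

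\textbf{Finite restrictions have guards.} For a finite nonempty $S\subseteq X_m$, project to the coordinate $n=|S|$ and pull back the guard of Lemma~\ref{lem:rigid}(c). So Theorem~\ref{thm:upper} applies to every finite restriction of $\C$.

Finite restrictions have countably many isomorphism types. Choose a finite set realizing each type that occurs in $\C$, and let $\C'$ be the restriction of $\C$ to the union of these sets. It has the same finite restrictions as $\C$, and Lemma~\ref{lem:compact} gives the bound on $R_{\C'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:projection}}

\begin{proof}
Let $\C^\star$ be the disjoint union of the classes $\C_n|_S$, over all $n$ and all sets $S$ of at most $n$ points. Its domain is countable, and it is rigid and has a guard. Theorem~\ref{thm:upper} gives the upper bound. Each $\C_n|_S$ already contains the empty concept, because $S$ misses some $X_{m,n}$. So the restriction of $\C^\star$ to the corresponding part of its domain is exactly $\C_n|_S$.

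Fix a projection-based learner and a horizon $T$. After extending its rule arbitrarily to all sets of patterns, we can run it on any class. Take $m\ge\max\{T,2\}$ and $n=|A_m|$. By Lemma~\ref{lem:fair}, some adversary for $\C_n$ forces expected combined error at least $(1-1/m)^2\,T/2$ while presenting only points of an $n$-point set $S$. The learner's behavior in this interaction depends only on $\C_n|_S$, so the same adversary forces the same error inside $\C^\star$. Let $m\to\infty$.
\end{proof}

\end{document}
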